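\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\EU}{\mathrm{EU}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\strat}{\mathbf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Characterizing Equilibrium Refinements in Terms of\\ Who Knows Whose Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and Moses characterize sequential, quasi-perfect, and perfect equilibrium in finite games with perfect recall by common knowledge of rationality. They assume that a single nonstandard strategy profile generates every player's prior on histories. Working in finite models, we replace this assumption by conditions on who knows which part of whose nonstandard conjecture. If players so related satisfy a no-betting condition, then no common prior is needed, and mutual belief in rationality at one state suffices. For three or more players, two cut conditions determine exactly which patterns of knowledge work for all games. Less knowledge is needed if there is a common prior and both rationality and the expected profile are common knowledge. In that case, an undirected network of at least three players, in which neighbors know each other's conjectures, works for all games iff it is connected and has at most one cut vertex. For perfect equilibrium, the conditions are imposed on agents rather than players.
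\end{abstract}

\section{Introduction}

An epistemic characterization of a solution concept tells us more when less of the concept is built into the model. \citet{HM} characterize sequential equilibrium \citep{KW}, quasi-perfect equilibrium \citep{vD}, and perfect equilibrium \citep{Selten} in finite $n$-player games with perfect recall, using common knowledge of rationality. In their models, all the priors on histories are generated by one completely mixed profile of behavioral strategies. So the players are simply assumed to agree about the likelihood of every mistake, and to regard different players' mistakes as independent. We remove this assumption, and ask what the players must know about one another for the characterizations to survive.

A player's \emph{conjecture} is his possibly nonstandard belief about the strategies of the others. We consider finite models satisfying a list of requirements of the form ``at every state, $j$ knows $i$'s conjecture about the coalition $T$, and the two would not bet against each other on the play of $T$''. Theorem~\ref{thm:main} gives two cut conditions on the list under which the characterizations hold with no common prior, no assumption of independence, and only mutual belief in rationality at a single state. Theorem~\ref{thm:sharp} shows that, for $n\ge3$, both conditions are necessary. Knowledge may be one-way and partial, so the conjectures need not even be mutually known.

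We then restore a common prior and common knowledge of rationality and of the expected profile. Now equilibrium can follow even if some conjectures are correlated (Theorem~\ref{thm:chain}). For $n\ge3$, we again obtain exact criteria in two settings: when conjectures about single opponents are commonly known, and when conjectures are shared along an undirected network (Theorem~\ref{thm:network}). The results are stated for quasi-perfect and sequential equilibrium; those for perfect equilibrium follow by applying them to the agent form.

Section~\ref{sec:review} recalls the theorems that we use and those that we strengthen. Section~\ref{sec:new} contains the new results, and ends by comparing them with the closest earlier ones, due to \citet{AP} and \citet{BT}. Section~\ref{sec:disc} considers what the results say about common knowledge of rationality.

\section{A review of earlier characterizations}\label{sec:review}

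Throughout, $\Gamma$ is a finite extensive-form game with perfect recall and players $N=\{1,\dots,n\}$, where $n\ge2$. Every player has an information set, and chance moves have positive real probabilities. The letter $\sigma$ denotes a profile of real-valued behavioral strategies. We call $\sigma$ a sequential equilibrium if it is the strategy part of one.

Probabilities take values in an ordered field $\F\supseteq\R$, such as the field $\R(\eps)$ generated by a positive infinitesimal $\eps$. We count $0$ as infinitesimal, write $x\approx y$ if $x-y$ is infinitesimal, and write $\st x$ for the real number infinitely close to a finite $x$. A field is \emph{normal} if it is a non-Archimedean elementary extension of $\R$. By Tarski's theorem, every real closed field properly containing $\R$ is normal, so every $\F$ embeds in a normal field.

Let $\sigma'$ be a completely mixed behavioral profile over $\F$, and let $I$ be an information set of $i$. Write $\EU_i(\tau_i;\sigma'\mid I)$ for $i$'s expected utility when the histories in $I$ have their conditional probabilities under $\sigma'$, and play continues according to $(\tau_i,\sigma'_{-i})$. Then $\sigma_i$ is a \emph{$\delta$-best response relative to $\sigma'$} if
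\[
\EU_i(\sigma_i;\sigma'\mid I)\ge \EU_i(\tau_i;\sigma'\mid I)-\delta
\]
for all information sets $I$ and behavioral strategies $\tau_i$ of $i$.

\begin{theorem}[\citealp{H09,H17}]\label{thm:H}
The profile $\sigma$ is a sequential equilibrium iff, over some normal field, there are a completely mixed profile $\sigma'$ with $\st\sigma'=\sigma$ and an infinitesimal $\delta\ge0$ such that each $\sigma_i$ is a $\delta$-best response relative to $\sigma'$. It is a quasi-perfect equilibrium iff this holds with $\delta=0$.
\end{theorem}

The \emph{agent form} $\Gamma^a$ has a separate player for each information set, with the payoffs of its owner. The perfect equilibria of $\Gamma$ are the quasi-perfect equilibria of $\Gamma^a$, and the two games have the same sequential equilibria. Both facts follow from the results of \citet{HM}, whose \emph{local} best responses are best responses in $\Gamma^a$.

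In the models of Halpern and Moses, each state determines a terminal history. A model is \emph{compatible} with $\sigma'$ if every player's prior gives the terminal histories the distribution generated by $\sigma'$. Player $i$ is $\delta$-rational at a state if $\st\sigma'_i$ satisfies the inequality above at those of his information sets that the history visits. Rationality is the case $\delta=0$.

\begin{theorem}[\citealp{HM}]\label{thm:HM}
The profile $\sigma$ is a quasi-perfect equilibrium iff, over some normal field, rationality is common knowledge in a model compatible with a completely mixed $\sigma'$ such that $\st\sigma'=\sigma$. Local rationality gives perfect equilibrium in the same way. Either notion, with an infinitesimal tolerance $\delta$, gives sequential equilibrium.
\end{theorem}

For Nash equilibrium, it is known that agreement and independence can be derived. \citet{AB} obtain them from a common prior and common knowledge of the conjectures. \citet{Barelli} weakens the common prior to a consistency condition involving only bets on actions. \citet{BT} show that pairwise versions of these hypotheses suffice, if they are imposed along the edges of a biconnected undirected graph. As for refinements, \citet{AP} characterize sequential and quasi-perfect equilibrium with two players, where there are no third parties to disagree about. \citet{BC} study perfect equilibrium in strategic-form games, with commonly known lexicographic conjectures.

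\section{Characterizing the refinements without assuming a product prior}\label{sec:new}

To speak of what one player knows about another, we need models with private information. Let $S_i$ be the set of pure strategies of $i$, let $S_T=\prod_{k\in T}S_k$, and let $S=S_N$. A \emph{model} of $\Gamma$ is a tuple $M=(\Omega,\strat,(\Part_i,\Pr_i)_{i\in N})$. Here $\Omega$ is a finite set of states, $\strat:\Omega\to S$, $\Part_i$ is a partition of $\Omega$ on whose cells $\strat_i$ is constant, and $\Pr_i$ is an $\F$-valued probability that is positive at every state. The field $\F$ is the same for all players, and need not be normal.

Let $\Pr_{i,\omega}$ be $\Pr_i$ conditioned on $i$'s cell at $\omega$, and let $\Ex_{i,\omega}$ be the corresponding expectation. The \emph{conjecture} $\phi_i(\omega)$ is the distribution of $\strat_{-i}$ under $\Pr_{i,\omega}$. For $T\subseteq N\setminus\{i\}$, its marginal on $S_T$ is $\phi_i^T(\omega)$; we abbreviate $\phi_i^{\{k\}}$ to $\phi_i^k$. Player $j$ \emph{knows} a function on $\Omega$ if it is constant on each of his cells. A function that every player knows in this sense is \emph{common knowledge}. An event is \emph{self-evident} to $j$ if it is a union of his cells.

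We first relate mixed strategies to behavioral ones, following \citet{Kuhn}. For an information set $I$ of $i$, let $S_i(I)$ consist of the strategies that make all of $i$'s own moves leading to $I$. A full-support distribution $\rho_i$ on $S_i$ determines the behavioral strategy
\[
\beta(\rho_i)(I)(a)=\frac{\rho_i(\{s_i\in S_i(I):s_i(I)=a\})}{\rho_i(S_i(I))}.
\]
We say that $\rho_i$ \emph{induces} $\sigma_i$ if $\st\beta(\rho_i)=\sigma_i$. For a profile $\rho$, we write $\rho_T$ and $\rho_{-i}$ for the corresponding product distributions. A strategy $s_i\in S_i(I)$ \emph{follows $\sigma_i$ from $I$} if $\sigma_i(J)(s_i(J))>0$ for every information set $J$ of $i$, equal to or following $I$, such that $s_i\in S_i(J)$.

Suppose that $i$ plays $s_i\in S_i(I)$ against a distribution $\phi$ on $S_{-i}$. Let $r_I(\phi)$ be the probability of reaching $I$, which does not depend on $s_i$. Let $U_I(s_i,\phi)$ be the sum of $u_i(z)$ times the probability of $z$, over the terminal histories $z$ passing through $I$. We call $s_i$ a \emph{$\delta$-best response to $\phi$ at $I$} if
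\begin{equation}\label{eq:br}
U_I(s_i,\phi)\ge U_I(t_i,\phi)-\delta\, r_I(\phi)\qquad\text{for all }t_i\in S_i(I).
\end{equation}
These inequalities are linear in $\phi$. The next lemma puts Theorem~\ref{thm:H} in the form that we need.

\begin{lemma}\label{lem:kuhn}
In each statement, $\rho$ is a profile of full-support mixed strategies that induces $\sigma$, and $\delta\ge0$ is infinitesimal.
\begin{itemize}
\item[(a)] If $\st\rho_i(s_i\mid S_i(I))>0$, then $s_i$ follows $\sigma_i$ from $I$.
\item[(b)] Suppose that, for all $i$ and $I$, every $s_i$ with $\st\rho_i(s_i\mid S_i(I))>0$ is a $\delta$-best response to $\rho_{-i}$ at $I$. Then $\sigma$ is a sequential equilibrium, and it is quasi-perfect if $\delta=0$.
\item[(c)] If $\sigma$ is a sequential equilibrium, then there are $\rho$ and $\delta$ such that, for all $i$ and $I$, every $s_i$ that follows $\sigma_i$ from $I$ is a $\delta$-best response to $\rho_{-i}$ at $I$. If $\sigma$ is quasi-perfect, we can take $\delta=0$.
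\end{itemize}
\end{lemma}

\begin{proof}
We may enlarge $\F$ to a normal field. Put $\sigma'_k=\beta(\rho_k)$. For (a), let $J$ equal or follow $I$, with $s_i\in S_i(J)$. Since $S_i(J)\subseteq S_i(I)$, we have $\sigma'_i(J)(s_i(J))\ge\rho_i(s_i\mid S_i(I))$. Now take standard parts.

For the other parts, fix $i$ and $I$. By perfect recall, the ratios defining $\beta$ telescope: the $\rho_k$-probability of making all of $k$'s moves in a history is the product of their $\sigma'_k$-probabilities. Say that a distribution $\lambda$ on $S_i(I)$ \emph{represents} $\tau_i$ if, for each terminal history through $I$, the $\lambda$-probability of making $i$'s moves from $I$ on is the product of their $\tau_i$-probabilities. The moves of $i$ before $I$ are the same throughout $I$, so their probabilities cancel when we condition on $I$. Hence, if $\lambda$ represents $\tau_i$,
\[
\EU_i(\tau_i;\sigma'\mid I)=\sum_{s_i\in S_i(I)}\lambda(s_i)\,\frac{U_I(s_i,\rho_{-i})}{r_I(\rho_{-i})}.
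\]
Every $\tau_i$ is represented by the distribution $\lambda[\tau_i]$ that fixes the actions leading to $I$ and draws the rest independently according to $\tau_i$. So the maximum over $\tau_i$ is attained by a pure strategy. For any $\lambda$ representing $\sigma_i$, the strategy $\sigma_i$ falls short of this maximum by
\begin{equation}\label{eq:loss}
\sum_{s_i}\lambda(s_i)L(s_i),\quad\text{where}\quad
L(s_i)=\max_{t_i\in S_i(I)}\frac{U_I(t_i,\rho_{-i})-U_I(s_i,\rho_{-i})}{r_I(\rho_{-i})}\ge0 .
\end{equation}

For (b), note that $\rho_i(\cdot\mid S_i(I))$ represents $\sigma'_i$, so its standard part represents $\sigma_i$. With this choice of $\lambda$, the sum in (\ref{eq:loss}) is at most $\delta$, and Theorem~\ref{thm:H} applies.

For (c), take $\sigma'$ and a tolerance $\delta'$ from Theorem~\ref{thm:H}. Let $\rho_k$ draw all actions independently according to $\sigma'_k$, so that $\beta(\rho_k)=\sigma'_k$. Suppose that $s_i$ follows $\sigma_i$ from $I$. By changing $s_i$ at information sets that it cannot reach in a play through $I$, we get a strategy in the support of $\lambda[\sigma_i]$ with the same value of $L$. So (\ref{eq:loss}) gives $L(s_i)\le\delta'/p$, where $p$ is the least positive value taken by any of the finitely many real distributions $\lambda[\sigma_i]$, as $i$ and $I$ vary. Take $\delta=\delta'/p$.
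\end{proof}

We can now define the two assumptions about rationality that we consider. For an information set $I$ of $i$, let $R_I^\delta$ be the set of states $\omega$ at which $\strat_i(\omega)$ lies in $S_i(I)$ and is a $\delta$-best response to $\phi_i(\omega)$ at $I$.

\begin{definition}
The profile $\sigma$ is \emph{expected at $\omega$} if every conjecture at $\omega$ has full support and $\phi_j^k(\omega)$ induces $\sigma_k$ for all $j\ne k$. At such a state, \emph{$\delta$-rationality is mutually believed} if
\[
{\Pr}_{j,\omega}\bigl(R_I^\delta\mid \strat_i\in S_i(I)\bigr)\approx1
\]
for all $j\ne i$ and all information sets $I$ of $i$. We say that \emph{$\sigma$ and $\delta$-rationality are common knowledge} in $M$ if $\sigma$ is expected at every state, and $\omega\in R_I^\delta$ whenever $\strat_i(\omega)$ follows $\sigma_i$ from $I$. We omit $\delta$ when it is $0$.
\end{definition}

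As in Halpern and Moses's definition, common knowledge of rationality makes no demand on trembles. By Lemma~\ref{lem:kuhn}(a), it implies mutual belief in rationality at every state.

The \emph{product model} of $\rho$ has $\Omega=S$ and common prior $\rho_N$, and each player observes only his own strategy. All conjectures are constant in it. If $\rho$ and $\delta$ are as in Lemma~\ref{lem:kuhn}(c), then $\sigma$ and $\delta$-rationality are common knowledge there. This is the model underlying Theorem~\ref{thm:HM}, with strategies in place of histories. Our aim is to infer equilibrium from much larger classes of models, which we describe as follows.

\begin{definition}
A \emph{link} is a triple $(i,j,T)$ with $i\ne j$ and $\emptyset\ne T\subseteq N\setminus\{i\}$. It goes \emph{from $i$ to $j$}, and \emph{covers} every subset of $T$. A model \emph{respects} the link if
\begin{itemize}
\item[(L1)] $j$ knows $\phi_i^T$; and
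\item[(L2)] for every $b:S_T\to\F$ and every event $E$ self-evident to both $i$ and $j$, if $\Ex_{i,\omega}[b]=0\le\Ex_{j,\omega}[b]$ for all $\omega\in E$, then $\Ex_{j,\omega}[b]=0$ for all $\omega\in E$.
\end{itemize}
A \emph{pattern} $\K$ is a set of links. A model respects $\K$ if it respects each of them.
\end{definition}

Condition (L2) is a no-betting condition in the tradition of \citet{SG} and \citet{Barelli}, confined to two players and to bets on $T$. It holds whenever the beliefs of $i$ and $j$ can be derived from one full-support prior, since both expectations then average over $E$ to the same value. That prior may vary with the pair. In particular, with a common prior only (L1) needs to be checked.

The two cut conditions on a pattern are these.
\begin{itemize}
\item[(C1)] For every player $k$ and every ordered partition $(A,B)$ of $N\setminus\{k\}$ into nonempty sets, some link covering $\{k\}$ goes from $A$ to $B$.
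\item[(C2)] For every $T\subsetneq N$ with $|T|\ge2$ or $|T|=n-1$, some link covering $T$ goes to a member of $T$.
\end{itemize}
Thus (C2) asks that some member of each such coalition know some outsider's conjecture about it.

\begin{theorem}\label{thm:main}
Let $\K$ satisfy (C1) and (C2). Then $\sigma$ is a quasi-perfect equilibrium of $\Gamma$ iff some model of $\Gamma$ respecting $\K$ has a state at which $\sigma$ is expected and rationality is mutually believed. It is a sequential equilibrium iff the same holds for $\delta$-rationality, for some infinitesimal $\delta\ge0$.
\end{theorem}

The proof rests on two lemmas, which give agreement and independence. Neither assumes that conjectures have full support. The first is akin to the consensus theorem of \citet{PK} for directed protocols, but uses no common prior.

\begin{lemma}\label{lem:agree}
If $M$ respects a pattern that satisfies (C1) for player $k$, then at each state the conjectures $\phi_i^k$, $i\ne k$, coincide.
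\end{lemma}

\begin{proof}
Fix $s_k$, and put $x_i(\omega)=\phi_i^k(\omega)(s_k)$ for $i\ne k$. Suppose that the set $X$ of states at which these numbers are not all equal is nonempty. Let $c$ be the largest value that any $x_i$ takes on $X$, and let it be attained at $\omega\in X$. Apply (C1) with $A=\{i:x_i(\omega)=c\}$. This gives a link covering $\{k\}$ from some $i$ to some $j$, with $x_j(\omega)<x_i(\omega)=c$.

By (L1), the event $E=\{x_i=c\}$ is self-evident to both $i$ and $j$. We have $x_j\le c$ on $E$, since a state of $E$ with $x_j>c$ would belong to $X$. So the bet $b=c-\one[\strat_k=s_k]$ has expectation zero for $i$, and nonnegative expectation for $j$, throughout $E$. By (L2), $x_j(\omega)=c$, a contradiction.
\end{proof}

When (C1) holds, write $\rho_k(\omega)$ for the common conjecture about $k$. It can vary with the state, and $k$ himself need not know it.

\begin{lemma}\label{lem:indep}
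If $M$ respects a pattern satisfying (C1) and (C2), then $\phi_i(\omega)=\rho_{-i}(\omega)$ for all $i$ and $\omega$.
\end{lemma}

\begin{proof}
We show by induction on $|T|$ that $\phi_i^T=\rho_T$ at all states, for all $i\notin T$. The case $|T|=1$ is Lemma~\ref{lem:agree}. Let $|T|\ge2$, and suppose that the set $A$ of players $i\notin T$ for whom the claim fails is nonempty. Apply (C2) to $N\setminus A$, which contains $T$. A link covering $N\setminus A$ must start in $A$. So we get a link covering $T$ from some $i\in A$ to some $j\notin A$. At every state,
\begin{equation}\label{eq:j}
\phi_j^{T\setminus\{j\}}=\rho_{T\setminus\{j\}}.
\end{equation}
This holds by the induction hypothesis if $j\in T$, and because $j\notin A$ otherwise.

Fix $\omega$ and $s_T\in S_T$. The event $E=\{\phi_i^T=\phi_i^T(\omega)\}$ is self-evident to $i$ and $j$. For $k\in T$, the number $\rho_k(s_k)$ has a constant value $p_k$ on $E$, since $\rho_k$ is a marginal of $\phi_i^T$. Define
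\[
b=\begin{cases}
\one[\strat_T=s_T]-\prod_{k\in T}p_k&\text{if }j\notin T,\\[2pt]
\one[\strat_T=s_T]-\one[\strat_j=s_j]\prod_{k\in T\setminus\{j\}}p_k&\text{if }j\in T.
\end{cases}
\]
Since $j$ knows his own strategy, (\ref{eq:j}) shows that his expectation of $b$ is zero throughout $E$. In both cases, $i$'s expectation of $b$ on $E$ is the constant
\[
d=\phi_i^T(\omega)(s_T)-\prod_{k\in T}p_k.
\]
One of the bets $\pm(b-d)$ therefore has expectation $0$ for $i$ and $|d|$ for $j$ throughout $E$. By (L2), $d=0$. As $\omega$ and $s_T$ were arbitrary, this contradicts $i\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\sigma$ is an equilibrium of either kind, use the product model given by Lemma~\ref{lem:kuhn}(c). It respects every link.

Conversely, let $\omega$ be a state as described, and put $\rho=\rho(\omega)$. Each $\rho_k$ has full support and induces $\sigma_k$. Fix $i$ and $I$. By (C2) with $T=N\setminus\{i\}$, some $j\ne i$ knows $\phi_i$. By Lemma~\ref{lem:indep}, $\phi_i=\rho_{-i}$ throughout $j$'s cell at $\omega$. Suppose that $s_i\in S_i(I)$ is not a $\delta$-best response to $\rho_{-i}$ at $I$. Then no state of that cell at which $i$ plays $s_i$ lies in $R_I^\delta$. Since $\phi_j^i(\omega)=\rho_i$,
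\[
\rho_i(s_i\mid S_i(I))\le1-{\Pr}_{j,\omega}\bigl(R_I^\delta\mid\strat_i\in S_i(I)\bigr)\approx0 .
\]
The result follows from Lemma~\ref{lem:kuhn}(b).
\end{proof}

The proof uses only one player's belief in the rationality of each $i$, namely that of a player who knows $\phi_i$. Nor is agreement on $\sigma$ really a hypothesis. By Lemma~\ref{lem:agree}, some profile is expected at every state where the conjectures have full support.

For an example, let $n=3$, and take the links
\begin{gather*}
(1,2,\{2,3\}),\quad(2,1,\{1,3\}),\quad(3,1,\{1,2\}),\\
(3,2,\{1\}),\quad(2,3,\{1\}),\quad(1,3,\{2\}).
\end{gather*}
They satisfy (C1) and (C2). Start with a product model, and let players 1 and 2 both observe a noisy but informative signal about $\strat_3$. The links are respected whatever player 3 believes about the relation between his strategy and the signal. So there need be no common prior, and there is no state at which player 3 knows either opponent's conjecture.

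We next show that neither cut condition can be weakened.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$, and suppose that $\K$ violates (C1) or (C2). Then both equivalences in Theorem~\ref{thm:main} fail for some game in which each player has one information set. Specifically, there is a model with a common prior that respects $\K$, and a profile that is not a sequential equilibrium, such that the profile is expected at every state and rationality is mutually believed at some state.
\end{theorem}

\begin{proof}
We use a family of \emph{test games}. The members of a nonempty set $T\subsetneq N$ simultaneously choose from $\{-1,0,1\}$, and always get payoff $0$. If any of them chooses $0$, the game ends and everyone gets $0$. Otherwise the remaining players move simultaneously, without seeing the signs chosen. Each either passes, getting $0$, or picks a function $g$ from his own finite list of \emph{wagers}, getting $g(s_T)$. Lists are empty unless specified. In the profile $\sigma^0$, the members of $T$ choose $0$ and the others pass.

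Under a completely mixed profile, all players outside $T$ have the same conditional distribution on $\{-1,1\}^T$, and it is a product. This remains true in the limit. So if $\sigma^0$ is a sequential equilibrium, some product distribution on $\{-1,1\}^T$ gives every listed wager nonpositive expectation. For distinct $l,m\in T$, no product distribution does this for all five of the wagers
\begin{equation}\label{eq:wagers}
\tfrac25-s_ls_m,\qquad \pm s_l-\tfrac35,\qquad \pm s_m-\tfrac35,
\end{equation}
because $(3/5)^2<2/5$.

Our models of test games have a common prior over $\R(\eps)$. A state consists of a strategy profile and the values of some signals. A player observes his own strategy and the signals shown to him. A player outside $T$ picks each of his wagers with probability $\eps$, independently of everything else. In this proof there is one signal, which is \emph{good} with probability $1-\eps$ and \emph{bad} otherwise. It will be clear from the probabilities that $\sigma^0$ is expected at every state, and that the state $\omega=(\text{good},\sigma^0)$ has prior probability infinitely close to $1$. So rationality is mutually believed at $\omega$, provided that passing is optimal there.

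Suppose that (C1) fails for $k$, $A$, and $B$. Let $T=\{k\}$. Give some $i\in A$ the wager $\frac12-s_k$, and some $j\in B$ the wager $\frac12+s_k$. These sum to $1$, so $\sigma^0$ is not sequential. Show the signal to $A\cup\{k\}$. Player $k$ chooses $1$ with probability $\eps^3$ under either signal. He chooses $-1$ with probability $\eps^4$ if the signal is good, and $\eps$ if it is bad. A marginal conjecture is nonconstant only if it belongs to a member of $A$ and involves $k$, and then it is a function of the signal. No link covering $\{k\}$ goes from $A$ to $B$, so $\K$ is respected. Given $s_k\ne0$, at $\omega$ player $i$ is almost certain that $s_k=1$. Player $j$ is almost certain that $s_k=-1$, as this has prior probability greater than $\eps^2$. So both prefer to pass.

Now suppose that (C2) fails for $T$. Then $t=|T|\ge2$, since $n\ge3$. Choose distinct $l,m\in T$, give some $i\notin T$ the wagers (\ref{eq:wagers}), and show the signal to $N\setminus T$. Let $\pi$ be the product distribution on $S_T$ under which each member chooses each sign with probability $\eps^2$. Put
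\[
D(s_T)=\sum_{x\in\{-1,1\}^T,\ x_l\ne x_m}\ \prod_{k\in T}\bigl(\one[s_k=x_k]-\one[s_k=0]\bigr).
\]
The sum of $D$ over any one coordinate is zero, and $D=\one[s_l\ne s_m]$ on $\{-1,1\}^T$. Given the signal, let $s_T$ have the distribution
\[
Q_{\rm good}=\pi-(1-\eps)\eps^{2t}D\qquad\text{or}\qquad Q_{\rm bad}=\pi+(1-\eps)^2\eps^{2t-1}D .
\]
Both are positive on $\{-1,1\}^T$, where $\pi=\eps^{2t}$. They are positive elsewhere because there $\pi\ge\eps^{2t-2}/2$, while $D$ takes integer values. Both have the same marginals as $\pi$ on proper subsets of $T$, and $(1-\eps)Q_{\rm good}+\eps Q_{\rm bad}=\pi$.

The members of $T$ therefore have constant conjectures. An outsider's conjecture is a function of the signal, and its marginal on a coalition is constant unless the coalition contains $T$. Every link covering $T$ goes to an outsider, so $\K$ is respected. Finally, on $\{-1,1\}^T$, the value of $Q_{\rm good}$ is $\eps^{2t}$ if $s_l=s_m$, and $\eps^{2t+1}$ otherwise. So at $\omega$, conditional on moving, $i$ gives $s_l$ and $s_m$ expectation $0$, and gives $s_ls_m$ expectation infinitely close to $1$. All five wagers have negative expectation, and he prefers to pass.
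\end{proof}

In these examples, passing is irrational after the bad signal, so rationality is not common knowledge. If it is, and there is a common prior, then we no longer need the individual conjectures to agree or to be products. It is enough for the prior distribution of strategies to be a product on a commonly known event, and that requires less knowledge.

\begin{definition}
A model is \emph{chained} if the players can be numbered so that, for each $i<n$, there is a player $j\ne i$ such that $j$ knows $\phi_i^{\{i+1,\dots,n\}}$ and $\phi_j^i$ is common knowledge.
\end{definition}

\begin{theorem}\label{thm:chain}
The profile $\sigma$ is a quasi-perfect equilibrium of $\Gamma$ iff $\sigma$ and rationality are common knowledge in some chained model of $\Gamma$ with a common prior. It is a sequential equilibrium iff the same holds for $\delta$-rationality, for some infinitesimal $\delta\ge0$.
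\end{theorem}

\begin{proof}
Product models are chained, which gives one direction. For the other, restrict the model to a minimal nonempty event that is self-evident to all players, and condition the prior on it. The conjectures are unchanged, and those that are common knowledge become constant. Let $\Pr$ and $\Ex$ refer to the resulting prior, and let $\rho_k$ be the distribution of $\strat_k$.

For $j\ne k$, the distribution $\rho_k$ is an average of the conjectures $\phi_j^k(\omega)$. So it has full support, and $\beta(\rho_k)(I)$ is a weighted average of the distributions $\beta(\phi_j^k(\omega))(I)$. Hence $\rho_k$ induces $\sigma_k$.

Fix $i<n$, put $T=\{i+1,\dots,n\}$, and let $j$ be as in the definition. Being constant, $\phi_j^i$ equals $\rho_i$. Conditioning first on $\Part_i$ and then on $\Part_j$, we get
\begin{align*}
\Pr(\strat_i=s_i,\ \strat_T=s_T)
&=\Ex\bigl[\one[\strat_i=s_i]\,\phi_i^T(s_T)\bigr]\\
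&=\Ex\bigl[\phi_j^i(s_i)\,\phi_i^T(s_T)\bigr]
=\rho_i(s_i)\Pr(\strat_T=s_T).
\end{align*}
The second equality uses the fact that $j$ knows $\phi_i^T$. Taking $i=1,\dots,n-1$ in turn shows that $\strat$ has distribution $\rho_N$. Consequently, for every player $i$, including the last, and every $s_i$,
\begin{equation}\label{eq:avg}
\rho_{-i}=\Ex[\phi_i\mid\strat_i=s_i].
\end{equation}

We finish by averaging over a player's information, as \citet{Aumann} does for correlated equilibrium. Suppose that $\st\rho_i(s_i\mid S_i(I))>0$. By Lemma~\ref{lem:kuhn}(a), $s_i$ follows $\sigma_i$ from $I$. So (\ref{eq:br}) holds with $\phi=\phi_i(\omega)$ at every state where $i$ plays $s_i$. By linearity and (\ref{eq:avg}), it holds with $\phi=\rho_{-i}$. Now apply Lemma~\ref{lem:kuhn}(b).
\end{proof}

The conclusion of Lemma~\ref{lem:indep} can indeed fail here. In a three-player product model, let player 3 privately observe a signal about the correlation between $\strat_1$ and $\strat_2$ that says nothing about either one separately. The model is still chained, although his conjecture is not a product and is known to no one else.

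Call a class of models with a common prior \emph{adequate} if, for every game with player set $N$, both equivalences in Theorem~\ref{thm:chain} hold with that class in place of the chained models. For two natural families of classes, Theorem~\ref{thm:chain} accounts for all the adequate ones. Recall that a \emph{cut vertex} of a connected graph is a vertex whose removal disconnects it.

\begin{theorem}\label{thm:network}
Let $n\ge3$, and consider models with a common prior.
\begin{itemize}
\item[(a)] The class of models that respect $\K$, and in which every $\phi_j^k$ is common knowledge, is adequate iff the following holds: for every $T\subseteq N$ with $|T|\ge3$, some link from a member $i$ of $T$ covers $T\setminus\{i\}$.
\item[(b)] Let $G$ be an undirected graph on $N$. The class of models in which neighbors in $G$ know each other's conjectures is adequate iff $G$ is connected and has at most one cut vertex.
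\end{itemize}
When the stated condition fails, both equivalences fail for a game in which each player has one information set.
\end{theorem}

\begin{proof}
Product models belong to all these classes. So for adequacy it suffices to show that every model in the class is chained.

(a) Assume the condition. Choose player 1 by applying it to $N$, player 2 by applying it to the remaining players, and so on until two are left. Number those arbitrarily. Since conjectures about single players are common knowledge, the model is chained.

Suppose instead that the condition fails for $T$. We adapt the classical parity example of pairwise independent variables. The members of $T$ simultaneously choose signs, and one of them, $l$, may also choose $0$. The other players have a single action. Player $l$ gets $\frac14$ if $s_l=0$, and $\prod_{k\in T}s_k$ otherwise; all other payoffs are $0$. Let $\pi$ be the product distribution under which $l$ chooses $0$ with probability $\eps$ and each member's two signs are equally likely. Take $\Omega=S$, let each player observe only his own strategy, and let
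\[
\Pr(s)=\pi(s)\Bigl(1+\tfrac12\prod_{k\in T}s_k\Bigr).
\]
This agrees with $\pi$ on every set of players that omits a member of $T$. So $\phi_i^{T'}$ is constant unless $i\in T$ and $T\setminus\{i\}\subseteq T'$. Hence the model respects $\K$. As $|T|\ge3$, every $\phi_j^k$ is the corresponding marginal of $\pi$. Given either choice of sign, $l$ expects $\frac12$, which is optimal. Thus $\st\pi$ and rationality are common knowledge. But $l$ gets $0<\frac14$ under $\st\pi$, so this profile is not even a Nash equilibrium.

(b) Suppose that $G$ is connected and has at most one cut vertex. Number that vertex, if there is one, last. Let $i<n$, and let $j$ be a neighbor of $i$, so that $j$ knows $\phi_i$. Since $G-i$ is connected, Lemma~\ref{lem:agree} shows that all players other than $i$ have the same conjecture about $i$. So they all know $\phi_j^i$. Player $i$ knows it too, being a neighbor of $j$. Hence the model is chained.

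For the converse, we use test games with $T=\{l,m\}$, and the conventions for their models from the proof of Theorem~\ref{thm:sharp}. The signals are now fair signs. A member of $T$ \emph{leans toward} a sign $x$ if he chooses $x$ with probability $\eps$ and $-x$ with probability $\eps^2$. The choices of $l$ and $m$ are independent given the signals. Note that the probability that both choices are nonzero does not depend on the signals. In each case below, $\sigma^0$ is expected at every state, and all five wagers (\ref{eq:wagers}) are listed, so $\sigma^0$ is not sequential. It remains to arrange that neighbors know each other's conjectures, and that passing is optimal at every state.

If $G$ is disconnected, there is a union $A$ of components with $2\le|A|\le n-1$. Choose distinct $l,m\in A$, show a sign $x$ to the members of $A$, and let both $l$ and $m$ lean toward $x$. Conjectures in $A$ are functions of $x$, and the others are constant. So neighbors know each other's conjectures. Give all five wagers to a player outside $A$. Conditional on moving, he gives $s_l$ and $s_m$ expectation $0$, and gives $s_ls_m$ expectation infinitely close to $1$. So he always prefers to pass.

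Finally, let $G$ be connected, with distinct cut vertices $l$ and $m$. Let $A$ be a component of $G-l$ not containing $m$, and $B$ a component of $G-m$ not containing $l$. The set $B\cup\{m\}$ is connected and avoids $l$, so it is disjoint from $A\cup\{l\}$. Take fair signs $x$ and $y$ that are equal with probability $\frac34$. Let $m$ lean toward $x$, and $l$ toward $y$. Show only $x$ to $A$, only $y$ to $B$, and both signs to everyone else.

The conjectures of the players in $A\cup\{l\}$ are functions of $x$. None of these players has a neighbor in $B$, so all their neighbors see $x$. Symmetrically, the conjectures of the players in $B\cup\{m\}$ are functions of $y$, which all their neighbors see. The conjectures of the remaining players are functions of $(x,y)$, and these players have no neighbors in $A\cup B$. So neighbors know each other's conjectures.

Give the wagers $\frac25-s_ls_m$ and $\pm s_l-\frac35$ to a member of $A$. Conditional on moving, his expectations of $s_ls_m$ and $s_l$ are infinitely close to $\frac12$ and $x/2$. Give the wagers $\pm s_m-\frac35$ to a member of $B$, whose conditional expectation of $s_m$ is infinitely close to $y/2$. At every state, each wager has negative expectation for its holder, so passing is optimal.
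\end{proof}

It remains to treat perfect equilibrium. In a model of $\Gamma^a$, each agent has his own information, and his conjecture covers the other agents of the same player. Rationality then concerns a single action, so it is the counterpart of local rationality.

\begin{corollary}
Applied to models of $\Gamma^a$, with patterns and graphs on the set of agents, the characterizations in Theorems~\ref{thm:main}, \ref{thm:chain}, and~\ref{thm:network} give the perfect equilibria of $\Gamma$ when $\delta=0$, and its sequential equilibria when $\delta$ ranges over the nonnegative infinitesimals. With at least three agents, the conditions on patterns and graphs remain necessary.
\end{corollary}

\begin{proof}
The first claim follows from the facts about $\Gamma^a$ in Section~\ref{sec:review}. For the second, each of our counterexamples is its own agent form, and exhibits a profile that is not sequential, hence not perfect.
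\end{proof}

We close this section by comparing these results with their nearest predecessors. For $n=2$, condition (C1) is vacuous, (C2) says that each player knows the other's conjecture, and (L2) is never used. Theorem~\ref{thm:main} is then a nonstandard counterpart of the characterizations of \citet{AP}. Our notion of belief in rationality is modeled on their requirement that a player's beliefs induce a sequentially rational strategy for his opponent. Theorems~\ref{thm:main} and~\ref{thm:sharp} determine which patterns extend such a characterization to $n$ players.

Lemmas~\ref{lem:agree} and~\ref{lem:indep} also apply to Nash equilibrium. Take $\F=\R$, assume their hypotheses, and suppose that each $i$ is known at $\omega$ to be best responding by some other player who knows $\phi_i$. Then every strategy in the support of $\rho_i(\omega)$ is a best response to $\rho_{-i}(\omega)$, so $\rho(\omega)$ is a Nash equilibrium.

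If every link concerns a whole conjecture, a pattern is a directed graph. For $n\ge3$, (C1) then says that the graph is strongly connected after any one vertex is deleted. This implies (C2), as we see by deleting a member of $T$. The symmetric case is the biconnectedness of \citet{BT}. Even for Nash equilibrium, we go further by allowing one-way and partial links. On the other hand, their hypotheses concern a single state, whereas our links hold at all states, so we do not claim to contain their theorem as stated. The transmission of conjectures along a protocol has also been studied, for Nash equilibrium, by \citet{Matsuhisa}.

\section{Discussion}\label{sec:disc}

\citet{AB} stress that common knowledge of rationality is not among their hypotheses for Nash equilibrium, and \citet{Polak} observes that it follows from those hypotheses when payoffs are commonly known. Our results measure what the assumption contributes in the case of refinements. Suppose that $n\ge3$, that there is a common prior, that $\sigma$ is expected everywhere, and that conjectures are shared along an undirected network. With mutual belief in rationality at one state, equilibrium is guaranteed exactly when the network is connected and has no cut vertex. With common knowledge of rationality, one cut vertex is allowed, and two are not. For instance, it then suffices for every player to share conjectures with one central player.

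The difference comes from (\ref{eq:avg}). Averaging a player's incentives over his information requires him to be rational even at states of infinitesimal probability. Such states can dominate beliefs off the equilibrium path, as the bad signal does in the proof of Theorem~\ref{thm:sharp}.

Two questions remain. First, under common knowledge of rationality, we have classified only the two families in Theorem~\ref{thm:network}; we do not have a criterion for arbitrary patterns. Second, knowing a conjecture here means knowing it exactly, infinitesimals included. Halpern and Moses ask whether lexicographic or conditional probability systems could be used instead. We do not settle this. The natural independence property for conditional probability systems is weaker than what sequential equilibrium requires \citep{Battigalli,KR}, so an analogue of Lemma~\ref{lem:indep} yielding only that property would not be enough.

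\end{document}
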